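# Wide Trials: Focused Dynamic Programming in Few Rounds under Bounded Heuristic Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled RTDP can solve a stochastic shortest-path problem without visiting every state, but it may need almost as many trials as the states it visits. Value iteration needs few sweeps, but visits every state. We show how to get both advantages.

We assume two monotonic heuristics $\ell\le h$, where $h$ removes at least a known fraction $1/\beta$ of the error of $\ell$ at every state. Suppose that $L$ sweeps of value iteration, started from $\ell$ and confined to some unknown set of $N$ states, come within $\epsilon/(6\beta)$ of the optimal cost. Given $L$ and any $p$, our deterministic algorithm brackets the optimal cost to within $\epsilon$ in $O(\beta N/p)+\tilde O(\beta L)$ rounds of at most $p$ expansions. Cycles are allowed, and the size of the state space does not appear. Without knowing $N$, the algorithm can be run with $O(\beta N)$ expansions and $\tilde O(\beta L\log N)$ trials.

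Lower bounds for randomized algorithms show that the first term of the round bound is optimal up to a constant. The second is optimal up to logarithmic factors when $\beta\ln(1/\epsilon)\le L$.

## Introduction

RTDP (Barto, Bradtke, & Singh 1995) and LAO\* (Hansen & Zilberstein 2001) use a lower bound on the optimal cost to keep dynamic programming focused on part of the state space. Bonet and Geffner (2003) asked how such a method can be made to converge quickly. Their Labeled RTDP (LRTDP) marks the states whose greedy envelopes have converged. For a monotonic heuristic $h$, it stops after at most $\epsilon^{-1}\sum_s(V^*(s)-h(s))$ trials.

This bound is a sum over states. Later analyses of greedy trials also depend on the number or volume of states (Efroni et al. 2019; Leclère 2026). Value iteration is different: its number of sweeps depends only on the horizon and the accuracy, and the updates in a sweep can be done simultaneously. The question is whether a long sequence of dependent trials is the price of focus.

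We show that it is not, provided that the error of the heuristic is bounded. We compare against value iteration that is told in advance which states matter, but starts from a weaker heuristic $\ell$. If that method needs $N$ states and $L$ sweeps, ours needs

$$O(\beta N/p)+\tilde O(\beta L)\tag{1}$$

rounds of $p$ expansions, at a loss of a factor $6\beta$ in accuracy. Here $1/\beta$ is the fraction of the error of $\ell$ that $h$ is known to remove. The notation $\tilde O$ hides logarithms of $\beta$, of the number of actions, and of $\max_s(h(s)-\ell(s))/\epsilon$. When $\ell\ge0$, one can take $N$ to be the number of states expanded by any exact planner guided by $\ell$, with $L$ logarithmic in $1/\epsilon$.

Three further results accompany (1). There is an anytime guarantee against methods that use $h$ itself, with an additive loss. For small enough $\epsilon$, and with $h>\ell\ge0$, the algorithm yields an exactly optimal policy that passes the labeling test of LRTDP. Finally, both terms of (1) are needed.

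The main idea concerns a remark of Bonet and Geffner, who point out that RTDP needs no noise in its action selection in order to be optimal. Such noise turns out to be what allows a trial to do much useful work at once. We charge a strategy for concentrating its probability, but only on trajectories that end at an unresolved state. The charge therefore vanishes as the problem gets solved. It is also convex, which prevents the optimistic strategy from cheaply avoiding a whole batch of new expansions.

For deterministic problems, A\* expands essentially only the states that it must (Dechter & Pearl 1985), and best-first branch-and-bound admits near-linear parallel speedup (Li & Wah 1990; Karp & Zhang 1993). These are the closest predecessors of (1). For MDPs, Buşoniu and Munos (2012) give instance-dependent bounds for a sequential optimistic planner. Parallel search has been developed for AND/OR spaces (Otten & Dechter 2017) and for sampling-based planning (Cai et al. 2018; Oren et al. 2026). Entropy regularization has been used to improve the sample efficiency of planning (Xiao et al. 2019; Grill et al. 2019). We know of no earlier bound of the form (1) for stochastic models.

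We first define the model and the benchmark, and explain why greedy trials are narrow. We then present the algorithm and its analysis, prove the lower bounds, and close with a summary. Throughout, $\log$ is in base 2.

## Preliminaries

### Models and Updates

A model has a finite state space $S$, a set $G$ of absorbing cost-free goals, and an initial state $s_0\notin G$. Each non-goal state has a set $A(s)$ of at most $2^b$ actions, where $b\ge1$ is an integer. Actions have costs $c(a,s)\ge c_{\min}>0$ and transition probabilities $P_a(s'|s)$. We assume:

**A1.** A goal can be reached from every state.

All value functions are zero on $G$. Write
$$Q_V(a,s)=c(a,s)+\sum_{s'}P_a(s'|s)V(s').$$
A function $V$ is *monotonic* if $V(s)\le Q_V(a,s)$ for all $s\notin G$ and $a\in A(s)$.

Under A1 the optimal cost $V^*$ is finite, it satisfies $V^*(s)=\min_aQ_{V^*}(a,s)$, and value iteration converges to it from any start (Bertsekas & Tsitsiklis 1991). Hence monotonic functions are lower bounds on $V^*$.

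For $E\subseteq S\setminus G$, a *sweep* over $E$ is the order-preserving operator

$$(T_EV)(s)=\begin{cases}\min_aQ_V(a,s)&s\in E,\\ V(s)&s\notin E.\end{cases}$$

The limit $V_E^f=\lim_kT_E^kf$ is the optimal cost of the model that stops, with terminal cost $f$, on leaving $E$. Two facts follow by induction on $k$:

- If $f$ is monotonic, then $T_E^kf$ is monotonic, is at most $V^*$, and is non-decreasing in both $k$ and $E$.
- If $f\ge V^*$, then $T_E^kf\ge V^*$.

For a fixed depth $L\ge1$ we write $v(E,f)=(T_E^Lf)(s_0)$.

### Expansions and Heuristics

Initially only $s_0$ is known. *Expanding* a known state reveals its actions, costs and transitions, together with the goal status and heuristic values of its successors. A *round* expands a set of states that were all known before the round began.

Our assumption on the heuristics is:

**A2.** The functions $\ell\le h$ are monotonic. For known numbers $\beta\ge1$ and $\Gamma>0$, the difference $g=h-\ell$ satisfies $V^*-\ell\le\beta g$ and $g\le\Gamma$.

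Put $h_\lambda=\ell+\lambda g$. This function is monotonic for $0\le\lambda\le1$, and $u=h_\beta$ is an upper bound on $V^*$. A single monotonic heuristic with a known error bound gives A2 in several ways:

- **H1 (blind search).** Take $\ell=0$, $h=c_{\min}$ outside $G$, and $\beta\ge\max_sV^*(s)/c_{\min}$.
- **H2 (relative error).** If $V^*\le\alpha h$, take $\ell=(1-\delta)h$ with $0<\delta\le1$, and $\beta=1+(\alpha-1)/\delta$.
- **H3 (additive error).** If $V^*\le h+B$, take $\ell=h-\delta$ outside $G$, $\Gamma=\delta$, and $\beta=1+B/\delta$.

Comparing with a method that only has $\ell$ is resource augmentation in the sense of Sleator and Tarjan (1985).

### Certificates

**Definition 1** *A set $C\subseteq S\setminus G$ is a* certificate *of accuracy $\xi$ and depth $L$ if $v(C,\ell)\ge V^*(s_0)-\xi$. It is an* exact certificate *if $V_C^\ell(s_0)=V^*(s_0)$.*

The following standard arguments justify this benchmark. The first adapts that of Dechter and Pearl.

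**Theorem 1** *(a) Let $\ell\ge0$. Consider a planner that sees only $\ell$ and always returns $V^*(s_0)$ on every model that satisfies A1 and makes $\ell$ monotonic. The states it expands form an exact certificate.*

*(b) Suppose $V^*\le Dc_{\min}$ everywhere and $f\ge0$ is monotonic. If $L\ge D\ln(Dc_{\min}/\xi)$, then $T_E^Lf\ge V_E^f-\xi$ for every $E$. In particular, when $\ell\ge0$, an exact certificate has accuracy $\xi$ at this depth.*

*Proof.* (a) Let $C$ be the expanded set, and suppose $V_C^\ell(s_0)+\eta<V^*(s_0)$ for some $\eta>0$. Give each non-goal state $s\notin C$ a single action that reaches a goal at cost $\ell(s)+\eta$. Then A1 holds, $\ell$ remains monotonic, and the run of the planner is unchanged. But the optimal cost is now at most $V_C^\ell(s_0)+\eta$, so the answer is wrong.

(b) Let $W=V_E^f$, so that $0\le W\le Dc_{\min}$. If $V\ge\alpha W$ with $0\le\alpha\le1$, then for $s\in E$,
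$$Q_V(a,s)\ge(1-\alpha)c(a,s)+\alpha Q_W(a,s)\ge\Big(\alpha+\frac{1-\alpha}{D}\Big)W(s).$$
Outside $E$ all iterates equal $W$. Starting from $\alpha=0$ gives $T_E^Lf\ge(1-(1-1/D)^L)W$. ∎

## Convergence and Greedy Selection

We use the following models both here and in the lower bounds. In a *layered* model, the non-goal states lie in layers $0,\dots,L-1$, and each action moves to the next layer or, from the last layer, to a goal. Every action costs 1, except that the single action of a last-layer state also carries a *surcharge* in $[1,\beta]$. Let $\ell$ be the number of remaining steps, and let $h=\ell+1$ outside $G$. Then A2 holds with $\Gamma=1$, and an exact certificate has accuracy 0 at depth $L$.

Take a deterministic complete binary tree with every surcharge equal to $\beta=2$. Then $V^*(s_0)=L+2$, while updates starting from $h$ cannot raise $s_0$ above $L+1$ until all $2^L-1$ states are expanded. An LRTDP trial follows one path, as does each of its at most $L+1$ labeling calls. So for residual thresholds below $1/L$, LRTDP needs at least $(2^L-1)/(L(L+2))$ trials. Value iteration needs $L$ sweeps.

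In deterministic search the remedy is to expand the $p$ states with the lowest A\* priority. In a stochastic model, whether a state is worth expanding depends on what will be found under the other outcomes of earlier actions. The batch has to be chosen as a whole.

## Wide Trials

The algorithm takes the depth $L$ and a tolerance $0<\epsilon\le\Gamma$ as inputs. It uses the constants

$$\xi=\frac{\epsilon}{6\beta},\qquad R=bL+\Big\lceil\log\frac{8\beta\Gamma}{\xi}\Big\rceil,\qquad \Lambda=(b+1)L+R,\qquad\tau=\frac1{3\Lambda},$$

$$M=\lceil12\beta bL\rceil,\qquad K=RM,\qquad I=\Big\lceil24\beta\Lambda\ln\frac{\beta\Gamma}{\xi}\Big\rceil .$$

The number $I$ is the term $\tilde O(\beta L)$ in (1).

### Strategies and Scores

A *history* $\omega=(s_0,a_0,\dots,s_d)$ is a possible trajectory of length $|\omega|=d\le L$ that meets no goal before its last state $s_\omega$. Let $c(\omega)$ be its cost and $P(\omega)$ the product of its transition probabilities.

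A *strategy* $x$ chooses actions at random as a function of the history. We write $x(\omega)$ for the product of its action probabilities along $\omega$, as in the sequence form of Koller, Megiddo, and von Stengel (1996). Choosing between strategies $x$ and $y$ by an initial fair coin is equivalent to a strategy $z$ with $z(\omega)=(x(\omega)+y(\omega))/2$.

Let $E$ be the set of expanded states. A *leaf* of $E$ is a history with $s_0,\dots,s_{d-1}\in E$ and either $s_d\notin E$ or $d=L$. For every strategy, $P(\omega)x(\omega)$ is a probability distribution over the leaves. With $w(\omega)=P(\omega)g(s_\omega)$, and with all sums taken over leaves, define

$$J_E(x,f)=\sum_\omega P(\omega)x(\omega)\big(c(\omega)+f(s_\omega)\big),$$

$$m_E(x)=\sum_\omega w(\omega)x(\omega),\qquad \nu_E(x,Y)=\sum_{\omega:\ |\omega|<L,\ s_\omega\in Y}w(\omega)x(\omega).$$

Thus $m_E(x)$ measures what is still unresolved under $x$, and $\nu_E(x,Y)$ is the part that expanding $Y$ would address. Weighting states by probability times the gap between two bounds goes back at least to Bounded RTDP (McMahan, Likhachev, & Gordon 2005), from which we also take the form of the stopping test. We have

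$$v(E,f)=\min_xJ_E(x,f),\qquad J_E(x,h_\lambda)=J_E(x,\ell)+\lambda\,m_E(x).\tag{2}$$

We evaluate each leaf with a heuristic $h_\lambda$ whose level depends on how surprising the actions leading to it were. Let

$$\lambda(d,r)=\tfrac13+\tau\big((b+1)d+R-\min\{r,R\}\big),$$

which lies in $[\frac13,\frac23]$ for $0\le d\le L$ and $r\ge0$. The *score* of a strategy and the *potential* of $E$ are

$$F_E(x)=J_E(x,\ell)+\sum_\omega w(\omega)x(\omega)\,\lambda\Big(|\omega|,\log\frac1{x(\omega)}\Big),\qquad\Phi(E)=\inf_xF_E(x).$$

Leaves with $x(\omega)=0$ contribute nothing. By (2),

$$\ell(s_0)\le\Phi(E)\le v(E,h_{2/3})\le v(E,h)\le V^*(s_0)\le v(E,u).\tag{3}$$

### The Algorithm

A trial begins with a *backward pass* that nearly minimizes the score. The score depends on whole histories, but it suffices to remember the surprise approximately, in a counter $k\in\{0,\dots,K\}$. Making a choice that had probability $q$ changes the counter to

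$$k\oplus q=\min\{K,\ k+1+\lfloor M\log(1/q)\rfloor\},\qquad k\oplus0=K.$$

The *merge* of two non-increasing arrays $f,f'$ indexed by $k$ is the non-increasing array

$$k\ \mapsto\ \min_{0\le q\le1}\ q\,f(k\oplus q)+(1-q)\,f'(k\oplus(1-q)).\tag{4}$$

Only the points $0$, $1$, $2^{-j/M}$ and $1-2^{-j/M}$, for $1\le j\le K$, need to be tried. Indeed, between consecutive points both counters are constant, so the expression is linear in $q$. At the points themselves the counters are at least as large as on either side.

The pass computes arrays $W_d(s,\cdot)$ for $d=L,\dots,0$:

- If $s\notin E$ or $d=L$, then $W_d(s,k)=\ell(s)+\lambda(d,k/M)g(s)$.
- Otherwise, form the array $k\mapsto c(a,s)+\sum_{s'}P_a(s'|s)W_{d+1}(s',k)$ for each action. Merge these along a fixed binary tree of height at most $b$ whose leaves are the actions. The array at the root is $W_d(s,\cdot)$.

The resulting strategy $x$ starts with counter 0. At each state it descends the action tree, branching with the minimizing probabilities in (4) and updating the counter. Its behavior beyond the leaves of $E$ is immaterial.

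A *forward pass* then propagates probabilities over depths, states, tree nodes and counters. This gives $m=m_E(x)$ and $\nu(s)=\nu_E(x,\{s\})$ exactly. A trial of *width* $p>0$ distributes at most $p$ units of credit in proportion to $\nu$, and expands the states whose credit has reached 1. This accounting resembles primal-dual covering algorithms (Bar-Yehuda & Even 1981).

```
WIDE(L, ε)
begin
    E = ∅; all credits are 0
    while v(E, u) − v(E, h_{2/3}) > ε do
        WIDETRIAL(p)              // p is the current width
    return [v(E, h_{2/3}), v(E, u)]
end

WIDETRIAL(p)
begin
    x = BACKWARDPASS(E)
    (m, ν) = FORWARDPASS(E, x)
    foreach s such that ν(s) > 0 do
        s.CREDIT = s.CREDIT + p·ν(s)/m
    X = { s ∉ E : s.CREDIT ≥ 1 }
    expand the states in X; E = E ∪ X
end
```
*Algorithm 1: WIDE.*

By (3), the returned interval contains $V^*(s_0)$. Moreover, following the strategy that attains $v(E,u)$ up to a leaf, and acting optimally afterwards, costs at most $V^*(s_0)+\epsilon$.

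If the states in $E$ have $n\ge1$ transitions in total, a trial takes $O(LK^2n)$ arithmetic operations and has parallel depth $O(bL\log(Kn))$. Here $K=O(\beta\Lambda^2)$.

### The Effect of a Trial

The first lemma says that rounding the surprise costs only a small multiple of the unresolved weight.

**Lemma 1** *The strategy $x$ of the backward pass satisfies*
$$J_E(x,\ell)+\tfrac13m_E(x)\le\Phi(E)\qquad\text{and}\qquad F_E(x)\le\Phi(E)+\frac{\tau\,m_E(x)}{12\beta}.$$

*Proof.* Any strategy $y$ can be written in terms of branching probabilities in the action trees. It then assigns a counter $k$ to each history with $y(\omega)>0$. The counter is updated at most $bL$ times, and before the cap each increment exceeds $M\log(1/q)$ by an amount in $(0,1]$. Hence
$$k/M=\min\{R,\ \log(1/y(\omega))+t\}\quad\text{for some}\quad 0\le t\le bL/M\le1/(12\beta).$$

Let $\tilde F(y)$ be the score with $k/M$ in place of $\log(1/y(\omega))$. Then
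$$J_E(y,\ell)+\tfrac13m_E(y)\le\tilde F(y)\le F_E(y)\le\tilde F(y)+\frac{\tau\,m_E(y)}{12\beta}.$$

Now $\tilde F$ is the expected cost in a finite-horizon decision process whose states are the tuples (depth, state, tree node, counter) and whose control is $q$. The backward pass is backward induction for this process. So $\tilde F(x)\le\tilde F(y)\le F_E(y)$ for every $y$, which gives $\tilde F(x)\le\Phi(E)$. Both claims follow by taking $y=x$ in the chain above. ∎

Next, expansions raise the score of every strategy that reaches the expanded states.

**Lemma 2** *For every set $X$ of non-goal states outside $E$ and every strategy $y$,*
$$F_{E\cup X}(y)\ge F_E(y)+\tau\,\nu_E(y,X).$$
*In particular, $\Phi$ never decreases.*

*Proof.* For a history with $y(\omega)>0$, let $\lambda_\omega=\lambda(|\omega|,\log(1/y(\omega)))$ and $Z(\omega)=c(\omega)+h_{\lambda_\omega}(s_\omega)$. Then $F_E(y)$ is the expectation of $Z$ at the leaf of $E$.

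Suppose $|\omega|<L$ and $s=s_\omega\notin G$. Let $y$ choose action $a$ there with probability $\pi_a$. For $\pi_a>0$, all extensions of $\omega$ by $a$ have the same level $\lambda_a\in[\frac13,\frac23]$, and
$$\lambda_a\ge\lambda_\omega+\tau\big(b+1-\log(1/\pi_a)\big).$$
Each $h_{\lambda_a}$ is monotonic, and the entropy of $\pi$ is at most $b$. So the expected value of $Z$ after one more step is
$$c(\omega)+\sum_a\pi_aQ_{h_{\lambda_a}}(a,s)\ \ge\ c(\omega)+\sum_a\pi_ah_{\lambda_a}(s)\ \ge\ Z(\omega)+\tau g(s).$$

Along any trajectory, the leaf of $E\cup X$ extends the leaf of $E$. It does so by at least one step when the leaf of $E$ has length less than $L$ and ends in $X$. Adding up the non-negative expected increments proves the claim. ∎

Lemma 2 alone is not enough, since the next strategy could avoid $X$. The central step is that avoiding $X$ is also expensive.

**Lemma 3** *If $F_E(x)\le\Phi(E)+\eta$, then for every set $X$ of non-goal states outside $E$,*
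$$\Phi(E\cup X)\ge\Phi(E)-\eta+\frac\tau2\Big(\nu_E(x,X)-\frac{\xi}{4\beta}\Big).$$

*Proof.* The score $F_E(y)$ is a linear function of the numbers $y(\omega)$ plus $\tau\sum_\omega w(\omega)\varphi(y(\omega))$, where
$$\varphi(t)=\max\{t\log t,\,-Rt\}$$
is convex. Let $y$ be any strategy, and put $z=(x+y)/2$ and
$$\psi(\omega)=\varphi(x(\omega))+\varphi(y(\omega))-2\varphi(z(\omega))\ge0.$$
Since $F_E(z)\ge\Phi(E)$,
$$F_E(y)=2F_E(z)-F_E(x)+\tau\sum_\omega w(\omega)\psi(\omega)\ \ge\ \Phi(E)-\eta+\tau\sum_\omega w(\omega)\psi(\omega).$$
Let $\Omega$ be the set of leaves of length less than $L$ that end in $X$. By Lemma 2,
$$F_{E\cup X}(y)\ge\Phi(E)-\eta+\tau\sum_{\omega\in\Omega}w(\omega)\big(\psi(\omega)+y(\omega)\big).\tag{5}$$

Consider a leaf with $x(\omega)\ge2^{1-R}$, and drop the argument $\omega$. Both $x$ and $z$ are at least $2^{-R}$, where $\varphi(t)=t\log t$. Also $\varphi(y)\ge y\log y$. Therefore
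$$\psi+y\ \ge\ x\log\frac xz+y\log\frac{2y}z\ =\ x\log\frac32+\Big[x\log\frac{x}{3z/2}+y\log\frac{y}{z/2}\Big]\ \ge\ \frac x2 .$$
The bracket is non-negative by the log-sum inequality, because $x+y=3z/2+z/2$.

It remains to bound the weight of the other leaves. The uniform strategy gives every leaf an action probability of at least $2^{-bL}$, so $\sum_\omega P(\omega)\le2^{bL}$. Hence the leaves with $x(\omega)<2^{1-R}$ contribute at most $2^{1-R+bL}\Gamma\le\xi/(4\beta)$ to $\nu_E(x,X)$.

The sum in (5) is thus at least $\frac12(\nu_E(x,X)-\xi/(4\beta))$, whatever $y$ is. ∎

The last lemma relates the current strategy to an arbitrary set $C$, which the algorithm does not know.

**Lemma 4** *For every $C\subseteq S\setminus G$ and every strategy $x$,*
$$v(C,\ell)\le J_E(x,\ell)+\beta\,\nu_E(x,C).$$

*Proof.* We have $v(C,\ell)\le v(C\cup E,\ell)$. To bound the latter, follow $x$ to a leaf $\omega$ of $E$ and then act optimally for the remaining steps. The remaining cost is $(T_{C\cup E}^{L-|\omega|}\ell)(s_\omega)$. This equals $\ell(s_\omega)$ unless $|\omega|<L$ and $s_\omega\in C$. In that case it is at most $V^*(s_\omega)\le\ell(s_\omega)+\beta g(s_\omega)$. ∎

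A labeling call in LRTDP either labels a state or raises the value of a state. Wide trials obey a similar alternative, in which both outcomes are large. Call a payment of credit *small* if it is less than 1.

**Theorem 2** *Assume A1 and A2. Let $C\subseteq S\setminus G$, and suppose that $\Delta=v(C,\ell)-\Phi(E)>\xi$. Then a trial of width $p$ does at least one of the following:*

1. *It makes small payments totalling at least $p/(6\beta)$ to states in $C$.*
2. *It raises $\Phi$ by at least $\Delta/(24\beta\Lambda)$.*

*Proof.* Write $\nu(Y)=\nu_E(x,Y)$. Lemmas 1 and 4 give
$$\beta\,\nu(C)\ge\Delta+m/3,$$
so $m\ge\nu(C)>0$. If the states of $C$ that receive small payments carry at least half of $\nu(C)$, these payments total at least $p\,\nu(C)/(2m)\ge p/(6\beta)$.

Otherwise, at least half of $\nu(C)$ lies on states that are paid at least 1 and are expanded at once. Then $\nu(X)\ge\Delta/(2\beta)+m/(6\beta)$. By Lemmas 1 and 3, $\Phi$ rises by at least
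$$\frac\tau2\Big(\frac\Delta{2\beta}+\frac m{6\beta}-\frac\xi{4\beta}\Big)-\frac{\tau m}{12\beta}\ \ge\ \frac{\tau\Delta}{8\beta}\ =\ \frac{\Delta}{24\beta\Lambda}.\qquad∎$$

### Convergence and Anytime Behavior

Fix $C$, and consider the trials that begin with $\Delta>\xi$. A state is paid only while its credit is below 1, so its small payments total less than 2. Also, $\Delta$ starts at no more than $V^*(s_0)-\ell(s_0)\le\beta\Gamma$ and never increases. Theorem 2 therefore has two consequences:

- **(i)** The widths of the trials of the first kind sum to at most $12\beta|C|$.
- **(ii)** There are at most $I$ trials of the second kind.

**Theorem 3** *Assume A1 and A2, and suppose there is a certificate with $N\ge1$ states, accuracy $\xi=\epsilon/(6\beta)$ and depth $L$. Then WIDE returns an interval of length at most $\epsilon$ containing $V^*(s_0)$, within the following bounds.*

*(a) With a fixed integer width $p$, it makes at most $12\beta N/p+I$ trials. These can be carried out in at most $24\beta N/p+2I$ rounds of at most $p$ expansions.*

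*(b) If the width starts at $1/I$ and doubles every $2I$ trials, it expands at most $96\beta N$ states and makes at most $2I\log(48\beta N)$ trials.*

*Proof.* Let $C$ be the certificate. We first show that WIDE stops once $\Delta\le\xi$. In that case (3) gives
$$v(E,h_{2/3})\ge\Phi(E)\ge V^*(s_0)-2\xi.$$
Let $y$ attain $v(E,h)$. By (2),
$$V^*(s_0)\ge J_E(y,h)=J_E(y,h_{2/3})+\tfrac13m_E(y)\ge V^*(s_0)-2\xi+\tfrac13m_E(y).$$
So $m_E(y)\le6\xi$, and
$$v(E,u)\le J_E(y,h)+(\beta-1)m_E(y)\le V^*(s_0)+6(\beta-1)\xi.$$
The two bounds in the stopping test thus differ by at most $6\beta\xi=\epsilon$. Hence every trial that is performed begins with $\Delta>\xi$.

(a) The bound on trials follows from (i) and (ii). Each expansion uses a unit of credit, so $t$ trials expand at most $pt$ states. Splitting each batch $X$ into $\lceil|X|/p\rceil$ rounds gives at most $2t$ rounds.

(b) Epoch $j=0,1,\dots$ consists of $2I$ trials of width $2^j/I$. If it is completed, then by (ii) at least $I$ of its trials are of the first kind, and by (i) we have $2^j\le12\beta N$. So the last epoch $j^*$ that is started has $2^{j^*}\le24\beta N$. The total credit paid is less than $4\cdot2^{j^*}\le96\beta N$, and the number of trials is at most $2I(j^*+1)$. ∎

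Part (a) is the bound (1). In part (b), fix $\beta$, $L$, $\Gamma/\epsilon$ and the number of transitions per state. The entire computation then takes $O(N\log N)$ operations and has parallel depth $O(\log^2N)$.

Since (i) and (ii) hold for all sets $C$ at once, there is also an anytime guarantee. With an additive loss, it holds against the heuristic $h$ itself.

**Theorem 4** *Assume A1, and let $h$ be monotonic with $V^*\le h+B$. For $0<\delta\le B$, run WIDE under H3 with $\epsilon=\delta$ and integer width $p$. For every $C\subseteq S\setminus G$, it reaches $v(E,h)\ge v(C,h)-2\delta$ within*
$$O\Big(\frac B\delta\Big(\frac{|C|}p+\Big(bL+\log\frac{2B}\delta\Big)\log\frac{2B}\delta\Big)\Big)$$
*rounds of at most $p$ expansions.*

*Proof.* If WIDE has stopped, then $v(E,h)\ge V^*(s_0)-\delta\ge v(C,h)-\delta$. Otherwise, by (i) and (ii), after at most $12\beta|C|/p+I$ trials,
$$v(E,h)\ge\Phi(E)\ge v(C,\ell)-\xi\ge v(C,h)-\delta-\xi.$$
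Substitute $\beta=1+B/\delta$ and count rounds as before. ∎

### Labeling the Initial State

LRTDP labels $s_0$ as solved when all states reachable with the greedy policy have small residuals. We can meet this criterion with a policy that is exactly optimal.

Call a stationary deterministic policy *optimal* if it minimizes $Q_{V^*}$ at every non-goal state. Call a non-goal state *relevant* if some optimal policy can reach it from $s_0$. Suppose $\rho,\kappa>0$ satisfy the following:

- Under each optimal policy, every reachable state is reached by some path of probability at least $\rho$.
- At every relevant state $s$, we have $g(s)\ge\kappa$, and each suboptimal action has $Q_{V^*}(a,s)\ge V^*(s)+\kappa$.

Such numbers exist whenever $h>\ell$ on the relevant states.

**Theorem 5** *Assume A1 and A2 with $\ell\ge0$ and $V^*\le Dc_{\min}$, and let $\rho,\kappa$ be as above. Choose $\epsilon$ and $L$ so that*
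$$\xi\le c_{\min}/2,\qquad 3\beta(\epsilon+2D\xi)<\rho\kappa,\qquad L\ge D\ln(Dc_{\min}/\xi).$$
*Then Theorem 3 holds with $N$ the size of the smallest exact certificate. When WIDE stops, the greedy policy for $V=T_E^Lh$ reaches only goals and expanded states. At each expanded state it reaches, its action is optimal and the residual is at most $\xi$.*

*Proof.* The first claim is Theorem 1(b). The same result gives $V\le T_EV\le V_E^h\le V+\xi$, so the residuals on $E$ are at most $\xi$.

Run the greedy policy $\pi$ until the first time $\sigma$ at which it is outside $E$. Summing the residuals over the first $\min\{\sigma,t\}$ steps and using $V\ge0$ gives
$$(c_{\min}-\xi)\,\mathbb E\min\{\sigma,t\}\le V(s_0)\le Dc_{\min}.$$
Hence $\mathbb E\sigma\le2D$.

Let $J^\pi(f)$ be the expectation of the cost up to $\sigma$ plus $f(s_\sigma)$. Summing the residuals again gives $J^\pi(h)\le V^*(s_0)+2D\xi$. The stopping test gives
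$$J^\pi(h_{2/3})\ge V_E^{h_{2/3}}(s_0)\ge v(E,h_{2/3})\ge V^*(s_0)-\epsilon.$$
With $\eta=3(\epsilon+2D\xi)$, it follows that
$$\mathbb E\,g(s_\sigma)\le\eta<\rho\kappa,\qquad J^\pi(V^*)\le J^\pi(u)\le V^*(s_0)+\beta\eta<V^*(s_0)+\rho\kappa.\tag{6}$$

Call a non-goal state *bad* if it is outside $E$ or $\pi$ is suboptimal there. Let $\pi'$ be an optimal policy that agrees with $\pi$ at all other non-goal states. Suppose $\pi'$ can reach a bad state. Take a path to it of probability at least $\rho$, and let $s$ be the first bad state on that path. Then $s$ is relevant, and $\pi$ follows the path as far as $s$ with probability at least $\rho$.

If $s\notin E$, then $\mathbb E\,g(s_\sigma)\ge\rho\kappa$. If $s\in E$, then
$$J^\pi(V^*)-V^*(s_0)=\mathbb E\sum_{t<\sigma}\big(Q_{V^*}(\pi(s_t),s_t)-V^*(s_t)\big)\ge\rho\kappa.$$
Both cases contradict (6). So $\pi'$ reaches no bad state, and $\pi$ coincides with it from $s_0$. ∎

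The parameters $\rho$ and $\kappa$ enter the number of trials only through their logarithms. They do not affect the bound of $96\beta N$ expansions.

## Lower Bounds

Call a randomized algorithm *$\epsilon$-correct* if, on every layered model, with probability at least $2/3$ it returns an interval of length at most $\epsilon$ containing $V^*(s_0)$. It may know $L$, $\beta$, $\ell$ and $h$, and it may compute without limit between rounds.

**Theorem 6** *Let $\beta\ge2$ and $\epsilon\le1/16$. Consider an $\epsilon$-correct algorithm that makes at most $p$ expansions per round.*

*(a) For every $N\ge3$, there is a layered model with $L=2$ and an exact certificate of $N$ states on which the expected number of rounds is at least $(N-2)\lfloor\beta/2\rfloor/(36p)$.*

*(b) For every $L\ge2$, there is a layered model with at most two actions per state, at most two outcomes per action, and an exact certificate of at most $L(L+1)$ states, on which the expected number of rounds is at least*
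$$\frac{L\,n}{24\lceil\log(3pL)\rceil},\qquad\text{where } n=\Big\lfloor\tfrac12\min\Big\{L,\ \beta\ln\frac1{4\epsilon}\Big\}\Big\rfloor .$$

*Proof.* Both parts use the following observation. Suppose that changing the surcharge of a single state changes $V^*(s_0)$ by more than $\epsilon$. Then that state is expanded with probability at least $1/3$. This is because the runs on the two models agree until it is expanded, and no answer is correct for both.

(a) Let $q=\lfloor\beta/2\rfloor$. One action at $s_0$ leads to a state with surcharge 2. Each of $N-2$ other actions leads uniformly to its own group of $q$ states. In each group one state, chosen uniformly and independently, is *special* and has surcharge $\beta$. The rest have surcharge 1.

A special state alone contributes $\beta/q\ge2$ to the expected surcharge of its action. So $V^*(s_0)=4$, and $s_0$, the successor of the first action, and the special states form an exact certificate.

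Lowering one special surcharge to 1 makes $V^*(s_0)=3$. Hence each special state is expanded with probability at least $1/3$. Until that happens, the run is the same as on the lowered model, which does not depend on the position of the special state. So it is among the first $\lfloor q/6\rfloor$ states expanded in its group with probability at most $1/6$.

Each group therefore takes more than $q/6$ expansions with probability at least $1/6$. Sum over the groups, divide by $p$, and fix positions that attain at least the average.

(b) We hide a path that can only be learned a few steps at a time, as in lower bounds for parallel optimization (Nemirovski 1994). A *chain* is a deterministic path of single-action states running to the last layer, and its surcharge is that of its last state.

For each binary string $\sigma$ of length at most $n$ there is a state $x_\sigma$ in layer $|\sigma|$. The empty string gives $s_0$.

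- If $|\sigma|<n$, the state has an independent uniform *key* in $\{0,1\}$. Action $a\in\{0,1\}$ leads to $x_{\sigma a}$ with probability $1-1/\beta$, and otherwise to a chain of its own. That chain has surcharge 1 if $a$ is the key, and $\beta$ if not.
- If $|\sigma|=n$, then $x_\sigma$ starts a chain with surcharge 1.

Following the keys from $s_0$ gives the *key path*, and $V^*(s_0)=L+1$. The states of the key path and their chains number at most $(2n+1)L\le L(L+1)$. They form an exact certificate, because the chain of a wrong action already contributes 1 to its expected surcharge.

Now raise the surcharge of the final chain of the key path to $3/2$. A wrong action has expected surcharge $2-1/\beta\ge3/2$, so following the keys remains optimal. Thus $V^*(s_0)$ rises by
$$\tfrac12(1-1/\beta)^n\ge\tfrac12e^{-2n/\beta}\ge2\epsilon.$$
So on the original model, with probability at least $1/3$, the algorithm expands the whole key path and its final chain. In particular, it takes at least $L/3$ rounds in expectation.

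Let $k=\lceil\log(3pL)\rceil$, and let $t_i$ be the round in which the state in layer $i$ of the key path is expanded. Fix $i\le n-k$. Condition on the algorithm's coins and on all keys outside the subtree of that state, and suppose $t_i$ is finite.

Keys are revealed only in the last layer. No last-layer state of the subtree is expanded before round $t_i+L-1-i\ge t_i+L/2$. So the at most $pL/2$ states chosen in rounds $t_i+1,\dots,t_i+\lfloor L/2\rfloor$ do not depend on the keys in the subtree. The state in layer $i+k$ of the key path is uniform among $2^k\ge3pL$ candidates. It is therefore among the chosen states with probability at most $1/6$.

Consequently, with probability at least $1/3-1/6$, both $t_i$ and $t_{i+k}$ are finite and they differ by more than $L/2$. Summing over $i=0,k,2k,\dots$ gives at least $(L/12)\lfloor n/k\rfloor$ expected rounds. Together with the bound $L/3$, this is at least $Ln/(24k)$. Some choice of keys attains at least the average. ∎

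Part (a) shows that the term $\beta N/p$ in (1) is optimal up to a constant. When $\beta\ln(1/\epsilon)\le L$, part (b) gives $\Omega(\beta L\log(1/\epsilon)/\log(pL))$ rounds, while on the same models $I=O(\beta L\log(\beta/\epsilon))$.

The first construction also shows why exact planning has to be compared with a weaker heuristic. Fix $\beta=2$, use a single group of any size $q$, and give the first action surcharge $1+1/q$. Three states then certify the optimal cost from $h$, but computing that cost exactly takes $\Omega(q)$ expansions.

## Summary

When the error of the heuristic is bounded as in A2, focused dynamic programming does not need a long sequence of trials. WIDE expands $O(\beta N)$ states, where $N$ is the size of the smallest certificate for the weaker heuristic, and its number of trials grows only logarithmically with $N$. Each trial either spends an $\Omega(1/\beta)$ share of its width on the unknown certificate, or removes a fraction of the remaining gap that does not depend on the number of states.

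The results are theoretical, and we report no experiments. The algorithm needs $\beta$, $\Gamma$ and $L$ as inputs. Its updates are also more expensive than ordinary ones, by a factor polynomial in $\beta$ and $\Lambda$. It remains open whether the same round bound can be achieved with a constant number of values per state, and what the optimal number of rounds is when $\beta\ln(1/\epsilon)$ is much larger than $L$.

## References

Bar-Yehuda, R., and Even, S. 1981. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2:198–203.

Barto, A.; Bradtke, S.; and Singh, S. 1995. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72:81–138.

Bertsekas, D., and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16:580–595.

Bonet, B., and Geffner, H. 2003. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proc. ICAPS*, 12–21.

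Buşoniu, L., and Munos, R. 2012. Optimistic planning for Markov decision processes. In *Proc. AISTATS*.

Cai, P.; Luo, Y.; Hsu, D.; and Lee, W. S. 2018. HyP-DESPOT: A hybrid parallel algorithm for online planning under uncertainty. arXiv:1802.06215.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32:505–536.

Efroni, Y.; Merlis, N.; Ghavamzadeh, M.; and Mannor, S. 2019. Tight regret bounds for model-based reinforcement learning with greedy policies. In *Proc. NeurIPS*.

Grill, J.-B.; Darwiche Domingues, O.; Ménard, P.; Munos, R.; and Valko, M. 2019. Planning in entropy-regularized Markov decision processes and games. In *Proc. NeurIPS*.

Hansen, E., and Zilberstein, S. 2001. LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence* 129:35–62.

Karp, R., and Zhang, Y. 1993. Randomized parallel algorithms for backtrack search and branch-and-bound computation. *Journal of the ACM* 40:765–789.

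Koller, D.; Megiddo, N.; and von Stengel, B. 1996. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14:247–259.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Li, G.-J., and Wah, B. 1990. Computational efficiency of parallel combinatorial OR-tree searches. *IEEE Transactions on Software Engineering* 16(1).

McMahan, H. B.; Likhachev, M.; and Gordon, G. 2005. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *Proc. ICML*.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10:451–463.

Oren, Y.; Vadocz, V.; de Vries, J.; Böhmer, W.; Spaan, M.; and Baier, H. 2026. Particle Monte Carlo tree search. arXiv:2605.08982.

Otten, L., and Dechter, R. 2017. AND/OR branch-and-bound on a computational grid. *Journal of Artificial Intelligence Research* 59:351–435.

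Sleator, D., and Tarjan, R. 1985. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28:202–208.

Xiao, C.; Huang, R.; Mei, J.; Schuurmans, D.; and Müller, M. 2019. Maximum entropy Monte-Carlo planning. In *Proc. NeurIPS*.
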